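# Minimum-Energy Tours through Random Tasks in Steady Flows: An Exact Limit Law and the Role of Circulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the energy a vehicle needs to visit many random tasks in a current. The $n$ tasks are independent, with a common density on a bounded Lipschitz domain in $\mathbb R^d$, $d\ge2$. The flow is steady, bounded and almost everywhere continuous. The vehicle can move in every direction and has no deadline. The minimum energy divided by $n^{1-1/d}$ converges almost surely to the value of a concave maximization problem over potentials. The result holds for asymmetric, possibly degenerate Finsler costs of the same regularity, and so extends the Beardwood–Halton–Hammersley theorem to such costs. The limit is nonlocal. For continuous flows and positive densities, it equals the classical local integral if the flow is a gradient, and is strictly smaller otherwise. If the flow is also uniformly continuous, confining vehicles to sufficiently small territories is therefore asymptotically optimal only in gradient flows. An example shows that the relative loss can be arbitrarily large.

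## I. Introduction

A battery-powered vehicle in a river or an ocean can let the current do part of its work. Ru and Martínez [1] proposed to assign tasks according to the minimum energy $J(p,q)$ needed to travel from $p$ to $q$. For a constant planar flow of speed $B$ they found $J(p,q)=2B(|q-p|+p_1-q_1)$, and they analyzed the resulting Voronoi partition. Their motivation was to minimize the energy spent on stochastic tasks, and they listed more general flows as a future direction. Voronoi assignment suits tasks that are served one at a time. When many tasks are pending, the relevant quantity is the cost of a tour.

Here we find the asymptotic energy $E_n$ of an optimal tour through $n$ independent tasks with density $\rho$ in a general steady flow $v$. In a constant flow, the terms $p_1-q_1$ cancel along a tour and the problem is Euclidean. In a flow with circulation, a tour can pass along the favorable loops on the order of $n^{1-1/d}$ times, and this changes the leading term. Under the assumptions of Section II, we prove that almost surely
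$$\lim_{n\to\infty}\frac{E_n}{n^{1-1/d}}=\max_u\int 2|v|\,\rho^{1-1/d}\,g\Big(\frac{|v+\nabla u/2|}{|v|}\Big)dx .$$
The maximum is over functions with $u(q)-u(p)\le J(p,q)$. The function $g$ depends only on $d$, and the integrand is zero where $v=0$.

Beardwood, Halton and Hammersley [2] proved that the Euclidean tour length is asymptotic to $\beta_d\,n^{1-1/d}\int\rho^{1-1/d}$, with $\beta_d>0$. The additivity of this integral underlies partitioning algorithms [3] and heavy-load vehicle routing [4], [5]. The work closest to our problem is that of Adler, Gal and Karaman [6]. For a broad class of vehicle dynamics, they bound the tour time from below by a local integral involving the volume of small reachable sets. They match this bound up to a constant factor for symmetric dynamics, and observe that the dependence on $\rho$ has no such description in the asymmetric case. We give the exact dependence for vehicles that can move in every direction. Their nonholonomic models are outside our scope.

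We use subadditivity, boundary functionals and concentration as in the theory of Euclidean functionals [7]–[9]. That theory joins local solutions at negligible cost, which is not possible here because directed routes must balance between cells. We therefore use a cell problem with prescribed flux and the blow-up method of Fonseca and Müller [10]. Gladbach, Maas and Portinale [11] use these two tools for minimum-cost flows on stationary random graphs, with coercive costs and no requirement that a connected route visit every vertex. Our potentials are the dominated functions of weak KAM theory [12].

We obtain four results.

i) The limit law holds for bounded, almost everywhere continuous Finsler costs, which may be asymmetric and may vanish in some directions (Theorem 1). This covers energy in smooth and piecewise constant flows, and travel time in currents slower than the vehicle.

ii) For the same costs, we express the limit through volumes, up to factors depending only on $d$, and characterize when it vanishes (Corollaries 1 and 2).

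iii) Any directional bias strictly lowers the cost of covering a cube by paths that start and end on its boundary (Theorem 2). Hence, for continuous flows and positive densities, the classical local formula gives the minimum energy exactly when the flow is a gradient (Theorem 3).

iv) For uniformly continuous flows, we determine the cost of confining vehicles to small territories. We compare it with the optimum in closed incompressible flows (Theorems 4 and 5).

Section II sets up the problem, and Section III treats constant costs. Section IV contains the limit law. Sections V and VI concern circulation and partitions, and Section VII concludes. Proofs are collected in the Appendix.

## II. Problem Formulation

Let $d\ge2$. A path is a Lipschitz curve defined on a compact interval.

**Assumption 1.** The environment $\Omega\subset\mathbb R^d$ is bounded and open. There is a constant $C_\Omega$ such that any $p,q\in\Omega$ are joined in $\Omega$ by a path of length at most $C_\Omega|p-q|$.

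Every bounded connected Lipschitz domain satisfies this assumption.

A vehicle obeys $\dot x=v(x)+U$ and spends the energy $\int_0^{t_f}(|U|^2+h)\,dt$, where $t_f$ is free. The constant $h\ge0$ is the power drawn by onboard equipment, and [1] takes $h=0$. Put $a=\sqrt{|v|^2+h}$. Then
$$|\dot x-v|^2+h\ \ge\ 2a|\dot x|-2v\cdot\dot x,$$
with equality at speed $a$. Where $a$ vanishes, equality is approached by using the speed $\sqrt{a^2+\varepsilon}$. The infimal energy along a given path is thus the integral of
$$F_x(\xi)=2\big(a(x)|\xi|-v(x)\cdot\xi\big).\tag{1}$$
This reduction is classical; see [13]. For a vehicle of unit speed and $\sup|v|<1$, travel time corresponds instead to the following cost [14]:
$$F_x(\xi)=\frac{\sqrt{(1-|v|^2)|\xi|^2+(v\cdot\xi)^2}-v\cdot\xi}{1-|v|^2}.\tag{2}$$

**Definition 1.** A *gauge* is a convex, positively homogeneous function $G:\mathbb R^d\to[0,\infty)$. It is *degenerate* if it vanishes at a nonzero vector. Gauges are compared in the norm $\|G\|=\max_{|\xi|=1}|G(\xi)|$. For $b\in\mathbb R^d$, we write $G-b$ for the function $\xi\mapsto G(\xi)-b\cdot\xi$.

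**Assumption 2.** The cost is a bounded Borel map $x\mapsto F_x$ from $\Omega$ to gauges, continuous at almost every point.

For (1), this holds when $v$ is bounded, Borel and almost everywhere continuous. If $h=0$, every gauge in (1) is degenerate.

**Definition 2.** A path $\pi$ costs $F(\pi)=\int F_{\pi(t)}(\dot\pi(t))\,dt$, and $J(p,q)$ is the infimal cost of a path in $\Omega$ from $p$ to $q$. Let $X_n$ consist of the first $n$ terms of an independent sequence with density $\rho$ on $\Omega$. Then $E_n$ is the infimal cost of a closed path in $\Omega$ that visits $X_n$.

Throughout, we set
$$\kappa=1-1/d,\qquad N=n^\kappa .$$

**Problem 1.** Determine the limit of $E_n/N$, and decide whether it can be attained by dividing $\Omega$ among several vehicles.

Allowing $m$ unconfined vehicles with open routes changes the optimum by $O(m)$, since the routes can be joined. The limit is therefore the same for every fleet of size $o(N)$.

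Cubes are closed and axis-parallel. We write $I=[0,1]^d$, and $Z_n$ denotes the uniform sample on $I$. Bars denote norm, length, volume or cardinality. The relation $\asymp$ means equality up to positive factors depending only on $d$.

## III. Serving Tasks under a Constant Cost

We first price the service of tasks when the net traffic through a cell is prescribed, and then optimize over that traffic.

### A. Networks with Prescribed Flux

Let $W$ be a convex body and $G$ a gauge. A function $f$ is *$G$-Lipschitz* if $f(q)-f(p)\le G(q-p)$. A *network* in $W$ is a nonempty finite directed multigraph with vertices in $W$ that is connected when directions are ignored. Summing over its arcs, put
$$G(\Gamma)=\sum_{(p,q)}G(q-p),\qquad \Delta_\Gamma f=\sum_{(p,q)}\big(f(q)-f(p)\big).$$

**Definition 3.** For a locally finite set $X$ and $w\in L^1(W;\mathbb R^d)$, let
$$M_G(X,w,W)=\inf_\Gamma\max_f\Big\{G(\Gamma)-\Delta_\Gamma f+\int_W w\cdot\nabla f\Big\}.$$
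Here $\Gamma$ ranges over networks in $W$ whose vertices include $X\cap W$, and $f$ ranges over $G$-Lipschitz functions on $W$.

The field $w$ represents the net number of routes per unit cross-section. The maximum over $f$ charges for the mismatch between the sources and sinks of $\Gamma$ and those of $w$.

**Proposition 1.** Let $\mathcal P_t$ be a Poisson process of intensity $t\ge0$, and let $j\in\mathbb R^d$. The limit
$$\phi_G(t,j)=\lim_{L\to\infty}L^{-d}\,\mathbb E\,M_G(\mathcal P_t,j,[0,L]^d)$$
exists, is nonnegative, and has the following properties.

- (a) $|\phi_G(t,j)-\phi_G(t',j')|\le C_d\|G\|(|t-t'|^\kappa+|j-j'|)$, and $\phi_G(st,s^\kappa j)=s^\kappa\phi_G(t,j)$ for $s\ge0$.
- (b) If $G-b$ is a gauge, then $\phi_{G-b}(t,j)=\phi_G(t,j)-b\cdot j$.
- (c) It is nondecreasing, positively homogeneous and upper semicontinuous in $G$.

*Proof:* See the Appendix.

In the next two propositions, $\rho$ may be any density on $\mathbb R^d$.

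**Proposition 2.** Fix a gauge $G$.

- (a) Let $Q$ be a cube of side $r$, and let $\rho_Q$ be the mean of $\rho$ on $Q$. Almost surely, for all $j$,
$$\limsup_n\big|N^{-1}M_G(X_n,Nj,Q)-|Q|\phi_G(\rho_Q,j)\big|\le C_d\|G\|\,r\Big(\int_Q|\rho-\rho_Q|\Big)^\kappa .$$
- (b) For each convex body $W$ and each $w\in L^1(W;\mathbb R^d)$, almost surely
$$\limsup_nN^{-1}M_G(X_n,Nw,W)\le\int_W\phi_G(\rho,w).$$
- (c) The function $\phi_G(t,\cdot)$ is convex.

*Proof:* See the Appendix.

### B. The Service Constant

**Definition 4.** The *service constant* of $G$ is $\gamma(G)=\inf_j\phi_G(1,j)$.

By Proposition 1(a),
$$\inf_j\phi_G(t,j)=t^\kappa\gamma(G)\qquad(t\ge0).\tag{3}$$

**Proposition 3.** Let $G$ be nondegenerate and let $D$ be open. Almost surely, the following holds along every infinite set of indices $n$. If $\Pi_n$ are finite families of paths that visit $X_n\cap D$ and have $O(N)$ endpoints in $D$, counted with multiplicity, then their total costs satisfy
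$$\liminf_nN^{-1}G(\Pi_n)\ge\gamma(G)\int_D\rho^\kappa .$$

*Proof:* See the Appendix.

Let $V(G)$ be the volume of $\{\xi:G(\xi)\le1\}$. Let $S_G(Z_n)$ be the infimal total cost of finitely many paths in $I$ that visit $Z_n$ and start and end on $\partial I$.

**Proposition 4.** The service constant has the following properties.

- (a) $\gamma(|\cdot|)=\beta_d$, and $\gamma(G\circ R)=|\det R|^{1/d}\gamma(G)$ for every invertible matrix $R$.
- (b) $\gamma(G)\asymp V(G)^{-1/d}$. In particular, $\gamma(G)=0$ exactly when $G$ is degenerate.
- (c) $S_G(Z_n)/N\to\gamma(G)$ almost surely.

*Proof:* See the Appendix.

**Remark 1.** Let $G$ be nondegenerate, and let generators form a unit Poisson process. The cost of reaching a fixed point from the generator of its Voronoi cell exceeds $s$ with probability $e^{-V(G)s^d}$. Part (b) thus says that $\gamma(G)$ is comparable to the mean cost of a Voronoi assignment, uniformly in $G$. ◇

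## IV. Limit Law in General Flows

A toll that depends only on the endpoints of a trip changes the local costs but not the cost of any tour. The limit is obtained by choosing the toll that makes local service most expensive.

**Definition 5.** A *potential* is a function $u:\Omega\to\mathbb R$ with $u(q)-u(p)\le J(p,q)$ for all $p,q$. The set of potentials, modulo constants, is denoted by $\mathcal U$.

Since $J(p,q)\le C|p-q|$, the convex set $\mathcal U$ is compact under uniform convergence. At every point where $u$ is differentiable and $F$ is continuous, $F_x-\nabla u(x)$ is a gauge.

**Theorem 1.** Under Assumptions 1 and 2, for every density $\rho$ on $\Omega$, almost surely
$$\lim_{n\to\infty}\frac{E_n}{N}=\mathcal E:=\max_{u\in\mathcal U}\int_\Omega\rho(x)^\kappa\,\gamma\big(F_x-\nabla u(x)\big)\,dx .\tag{4}$$

*Proof:* See the Appendix.

The objective is concave in $u$ by Proposition 1(b). Proposition 4(b) immediately gives an estimate without $\gamma$.

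**Corollary 1.** Under the assumptions of Theorem 1,
$$\mathcal E\asymp\sup_{u\in\mathcal U}\int_\Omega\rho^\kappa\,V(F_x-\nabla u)^{-1/d}dx .$$

**Remark 2.** For travel time, the term $u=0$ is the integral in the lower bound of [6]. It can be far from the optimum. For the constant-flow energy of [1], this term is zero, whereas $u=-2Bx_1$ gives the true value $\mathcal E=2B\beta_d\int\rho^\kappa$. ◇

Let $\mathcal A$ be the set of points of $\Omega$ that lie on closed paths of length at least one and arbitrarily small cost. This is the metric definition of the Aubry set in [12].

**Corollary 2.** Under the assumptions of Theorem 1, $\mathcal E=0$ if and only if $\int_{\mathcal A}\rho=1$.

*Proof:* See the Appendix.

## V. Effect of Circulation

For energy and travel time, all service constants are determined by one function,
$$g(\theta)=\gamma\big(\xi\mapsto|\xi|-\theta\xi_1\big),\qquad0\le\theta\le1 .$$
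We have $g(0)=\beta_d$. If $g$ were constant near zero, weak currents would give no saving at leading order. The next theorem excludes this.

**Theorem 2.** There is $c_d>0$ such that, for $0<\theta\le1$,
$$(1-\theta)\beta_d\le g(\theta)\le\beta_d-\frac{c_d\,\theta^d}{(\log(2/\theta))^{\kappa}} .$$
Moreover, $g(\theta)\asymp(1-\theta^2)^{(d+1)/(2d)}$ on $[0,1]$.

*Proof:* See the Appendix.

Consider now costs of the form
$$F_x(\xi)=|A(x)\xi|-b(x)\cdot\xi,\tag{5}$$
where each matrix $A(x)$ is either invertible or zero. By Proposition 4(a), formula (4) becomes
$$\mathcal E=\max_{u\in\mathcal U}\int_\Omega\rho^\kappa\,|\det A|^{1/d}\,g\big(|A^{-T}(b+\nabla u)|\big)\,dx,\tag{6}$$
with integrand zero where $A=0$. Freezing the coefficients in small cells and applying [2] in each cell would instead give
$$\mathcal E_{\rm loc}=\beta_d\int_\Omega\rho^\kappa|\det A|^{1/d}dx .$$

**Theorem 3.** Let Assumptions 1 and 2 hold for a cost (5) with $A$ and $b$ continuous. Then $\mathcal E\le\mathcal E_{\rm loc}$, with equality if $b$ is the gradient of a function on $\Omega$. If $\rho>0$ almost everywhere and $b$ is not a gradient, then $\mathcal E<\mathcal E_{\rm loc}$. In that case, almost surely, all sequences of tours $\tau_n$ of cost $E_n+o(N)$ satisfy
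$$\liminf_n\frac1N\oint_{\tau_n}b\cdot dx\ \ge\ \mathcal E_{\rm loc}-\mathcal E>0 .$$

*Proof:* See the Appendix.

**Example 1.** For energy, $A$ is $2a$ times the identity and $b=2v$, so the criterion is that $v$ be a gradient. Constant flows satisfy it. The channel flow $v=(1-x_2^2,0)$ does not, so with uniform tasks in a rectangle it gives a strict saving for every $h\ge0$. For travel time (2), the criterion is that $v/(1-|v|^2)$ be a gradient. ◇

## VI. Partition-Based Assignment

We now return to the energy cost (1) and answer the second part of Problem 1.

**Definition 6.** A *partition* consists of finitely many disjoint territories $\Omega_i\subset\Omega$, each satisfying Assumption 1, that cover $\Omega$ up to a null set. Vehicle $i$ tours the tasks in $\Omega_i$ without leaving $\Omega_i$.

Euclidean Voronoi and power partitions of a convex environment are examples.

**Theorem 4.** Let $\Omega$ satisfy Assumption 1 and let $v$ be uniformly continuous. For a fixed partition, the minimum total energy divided by $N$ converges almost surely to a constant $\mathcal E_{\rm part}$, and
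$$\mathcal E\le\mathcal E_{\rm part}\le\mathcal E_{\rm loc}=2\beta_d\int_\Omega a\,\rho^\kappa .$$
As the largest diameter of a territory tends to zero, $\mathcal E_{\rm part}\to\mathcal E_{\rm loc}$.

Consequently, every partition is asymptotically optimal if $v$ is a gradient. If $v$ is not a gradient and $\rho>0$ almost everywhere, no sufficiently fine partition is asymptotically optimal.

*Proof:* See the Appendix.

In particular, $\mathcal E$ is not additive over subdomains, so no integral of local data can represent it in general.

Call a flow *closed and incompressible* if $\int_\Omega v\cdot\nabla u=0$ for every Lipschitz $u$. For smooth data, this means that $v$ is divergence-free and tangent to the boundary.

**Theorem 5.** Let $\Omega$ satisfy Assumption 1, and let $v$ be bounded, continuous, closed and incompressible. If $h=0$, then $\mathcal E=0$. If $\int_\Omega\rho^2|v|^{-2/(d-1)}<\infty$, then
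$$\mathcal E=\Theta\big(h^{(d+1)/(2d)}\big)\qquad\text{as }h\to0 .$$

*Proof:* See the Appendix.

**Example 2.** Take uniform tasks in the annulus $1<|x|<2$, with $v=(-x_2,x_1)$. The optimal coefficient of $\sqrt n$ has order $h^{3/4}$. In still water it has order $h^{1/2}$. With fine territories in the rotating flow, it stays bounded away from zero. For small $h$, the same current therefore helps an unconfined fleet and hinders a confined one, in both cases by an unbounded factor. ◇

## VII. Conclusions

We have determined the leading term of the cost of a random tour for bounded, almost everywhere continuous Finsler costs. For energy in continuous flows with positive task density, the classical local formula is correct precisely for gradient flows.

Some questions remain open. We do not know $g$ in closed form, and even $g(0)=\beta_d$ is unknown. Theorem 2 does not give the exact order of $\beta_d-g(\theta)$ near zero. Time-varying flows, deadlines, and vehicles slower than the current are not covered.

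## Appendix

Constants $c,C$ never depend on $n$. We use three standard facts.

**(F1)** Any $k\ge1$ points in a set of diameter $r$ lie on a closed polygon of length at most $C_d\,r\,k^\kappa$ [7], [8].

**(F2)** Feasible, bounded minimum-cost flow problems with integer supplies and capacities have integer optima and satisfy linear programming duality [15].

In particular, let $\Gamma$ be a finite directed multigraph with costs $c(p,q)\ge0$ on all ordered pairs of vertices. We can *balance* $\Gamma$, that is, add arcs until in-degrees equal out-degrees, at total cost $-\Delta_\Gamma f$ for some $f$ with $f(q)-f(p)\le c(p,q)$. A connected balanced multigraph has an Euler circuit. If $c(p,q)$ is $J(p,q)$ or $G(q-p)$, the formula $\min_p(f(p)+c(p,q))$ extends $f$ to all points $q$ and preserves the inequality.

**(F3)** In a product of $n$ probability spaces, the Hamming distance to a set of measure at least $1/2$ is at least $k$ with probability at most $2e^{-k^2/n}$ [16].

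We also use that uniformly Lipschitz functions on a bounded set are precompact modulo constants. Their uniform convergence implies weak-* convergence of their gradients.

**Proof of Proposition 1.** Taking $f=0$ shows that $M_G\ge0$, and clearly $M_G(\emptyset,0,W)=0$. Adding a directed cycle to $\Gamma$ does not change $\Delta_\Gamma$. With $r=\operatorname{diam}W$, (F1) therefore gives
$$|M_G(X,w,W)-M_G(X',w',W)|\le\|G\|\Big(C_d\,r\,|(X\triangle X')\cap W|^\kappa+\int_W|w-w'|\Big).\tag{7}$$

Let $Q_1,\dots,Q_k\subset W$ be cubes with disjoint interiors, and put $W'=W\setminus\bigcup Q_i$. Join networks in these cubes by a cycle through one vertex of each and through $X\cap W'$. This gives
$$M_G(X,w,W)\le\sum_iM_G(X,w,Q_i)+\|G\|\Big(C_d\,r\,(k+|X\cap W'|)^\kappa+\int_{W'}|w|\Big).\tag{8}$$

Write $m(L)=L^{-d}\mathbb EM_G(\mathcal P_t,j,[0,L]^d)$, which is bounded by (7). Pack $\lfloor L'/L\rfloor^d$ cubes of side $L$ into a cube of side $L'$. The uncovered fraction tends to zero as $L'\to\infty$. By (8) and Jensen's inequality,
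$$\limsup_{L'\to\infty}m(L')\le m(L)+C_d\|G\|L^{1-d}.\tag{9}$$
Taking the lower limit in $L$ proves convergence.

The estimate in (a) follows from (7) and the monotone coupling of Poisson processes. The scaling identity follows from $M_G(\lambda X,\lambda^{1-d}j,\lambda W)=\lambda M_G(X,j,W)$. For (b), note that $f$ is $(G-b)$-Lipschitz exactly when $f+b\cdot x$ is $G$-Lipschitz, and substitute in Definition 3.

Monotonicity and homogeneity in $G$ already hold for $M_G$. Suppose that $G_k\to G$. For fixed $\Gamma$, every subsequence of the normalized maximizers $f_k$ has a $G$-Lipschitz limit point. Hence $\limsup_kM_{G_k}\le M_G$. The bound (7) permits the reverse Fatou lemma, so (9) gives
$$\limsup_k\phi_{G_k}(t,j)\le m(L)+C_d\|G\|L^{1-d}.$$
Let $L\to\infty$. ∎

**Proof of Proposition 2.** (a) Replace $n$ by a Poisson number with mean $n$, and then thin and superpose. This couples $X_n$ with a Poisson process $\mathcal P$ of intensity $n\rho_Q$ on $Q$ so that
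$$\mathbb E|(X_n\triangle\mathcal P)\cap Q|\le\sqrt n+n\int_Q|\rho-\rho_Q|.$$
Dilation by $n^{1/d}$ shows that $N^{-1}\mathbb EM_G(\mathcal P,Nj,Q)\to|Q|\phi_G(\rho_Q,j)$. By (7) and Jensen's inequality, the claimed estimate holds with $Y_n=N^{-1}M_G(X_n,Nj,Q)$ replaced by its mean.

We pass to $Y_n$ as in [9]. By (7), $Y_n$ is uniformly bounded, and it changes by at most $C\varepsilon^\kappa$ when at most $\varepsilon n$ sample points are changed. Apply (F3) to the sets where $Y_n$ is at least, and at most, its median. By Borel–Cantelli, $Y_n$ minus its median tends to zero almost surely. Bounded convergence then gives $Y_n-\mathbb EY_n\to0$. This proves (a) for rational $j$, and continuity extends it to all $j$.

(b) Apply (8) to the dyadic cubes of side $r$ contained in $W$. Let $\rho_r$ and $w_r$ equal the averages of $\rho$ and $w$ on each cube, and zero elsewhere. By (7), part (a), Hölder's inequality and the law of large numbers, the upper limit is at most
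$$\int_W\phi_G(\rho_r,w_r)+C\big(\|\rho-\rho_r\|_{L^1(W)}^\kappa+\|w-w_r\|_{L^1(W)}\big),$$
with $C$ independent of $r$. Let $r\to0$ and use Proposition 1(a).

(c) Let $j=\lambda j_1+(1-\lambda)j_2$ with $0<\lambda<1$, and choose a unit vector $e\perp j_1-j_2$. Put $w_k(x)=j_1$ if the fractional part of $k\,e\cdot x$ is less than $\lambda$, and $w_k(x)=j_2$ otherwise.

For each Lipschitz $f$, we have $\int_I(w_k-j)\cdot\nabla f\to0$. Integration along lines parallel to $j_1-j_2$ bounds these functionals by $C\sup|f|$, uniformly in $k$. By compactness, their supremum norm $\varepsilon_k$ over the $G$-Lipschitz functions tends to zero. We have
$$M_G(Z_n,Nj,I)\le M_G(Z_n,Nw_k,I)+N\varepsilon_k .$$
Parts (a) and (b) give $\phi_G(1,j)\le\int_I\phi_G(1,w_k)+\varepsilon_k$. Letting $k\to\infty$ proves convexity for $t=1$. Scaling and continuity cover all $t\ge0$. ∎

**Proof of Proposition 3.** Work on the event where Proposition 2(a) holds for all dyadic cubes and the empirical measures converge weakly to $\rho\,dx$. Pass to a subsequence realizing the lower limit, which we may assume is finite. Define the cost and flux measures
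$$\mu_n(H)=\frac1N\sum_{\pi\in\Pi_n}\int1_H(\pi)\,G(\dot\pi)\,dt,\qquad T_n(H)=\frac1N\sum_{\pi\in\Pi_n}\int1_H(\pi)\,\dot\pi\,dt .$$
Since $G$ is nondegenerate, length is at most a constant times cost. Along a further subsequence, $\mu_n\to\mu$ and $T_n\to T$ vaguely.

*Step 1: a network in a cube.* Fix a dyadic cube $Q\subset D$ of side $r\le1$, a vector $j$, and a small $\eta>0$. Let $S$ be the closed set of points of $Q$ within distance $2\eta$ of $\partial Q$. Below, $C$ depends only on $G$ and $d$.

Cut each path into pieces of length $\eta$ and one shorter final piece, and keep the pieces contained in $Q$. There are $O(N)$ of them, because the total length is $O(N)$ and each kept final piece has an endpoint of $\Pi_n$ in $D$. Every piece that meets $Q$ at distance at least $\eta$ from $\partial Q$ is kept.

Replace each kept piece by the polygon through its endpoints and its tasks, in their order along the piece. This does not increase its cost. Add a cycle through the initial points of the pieces and through $X_n\cap S$. By (F1), the resulting network $\Gamma_n$, which contains $X_n\cap Q$, satisfies
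$$\limsup_nN^{-1}G(\Gamma_n)\le\mu(Q)+C\Big(\int_S\rho\Big)^\kappa .$$

*Step 2: its flux.* Put $\Lambda_nf=\int_Qj\cdot\nabla f-N^{-1}\Delta_{\Gamma_n}f$. The first term is a boundary integral, and $\Delta_{\Gamma_n}f$ involves only $O(N)$ endpoints. The functionals $\Lambda_n$ are therefore equicontinuous in the uniform norm.

Choose a continuous cutoff $\chi$ with values in $[0,1]$ that equals one on $Q\setminus S$ and vanishes outside $Q$ and within $\eta$ of $\partial Q$. For smooth $f$ with $|\nabla f|\le\|G\|$,
$$\Big|N^{-1}\Delta_{\Gamma_n}f-\int\chi\nabla f\cdot dT_n\Big|\le C\mu_n(S).$$
Consequently,
$$\limsup_n|\Lambda_nf|\le C\big(|T-j\,dx|(Q)+\mu(S)+|j||S|\big).$$
Finitely many such smooth functions approximate all normalized $G$-Lipschitz functions to any prescribed accuracy. By equicontinuity, the same bound holds for $\limsup_n\max_f|\Lambda_nf|$.

*Step 3: differentiation.* Use $\Gamma_n$ in Definition 3, apply Proposition 2(a) and (3), and let $\eta\to0$. We obtain
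$$|Q|\,\rho_Q^\kappa\,\gamma(G)\le\mu(Q)+C|T-j\,dx|(Q)+C\mu(\partial Q)+Cr\Big(\int_Q|\rho-\rho_Q|\Big)^\kappa .$$
Let $\mu'$ and $T'$ be the densities of the absolutely continuous parts of $\mu$ and $T$. For almost every $x\in D$, take $j=T'(x)$ and shrink $Q$ to $x$. The last three terms are $o(|Q|)$ by the differentiation theorem, since $\mu(\partial Q)$ is at most the singular mass of $\mu$ in $Q$. Hence $\mu'(x)\ge\gamma(G)\rho(x)^\kappa$. Integrate over $D$ and use $\mu(D)\le\liminf_n\mu_n(\mathbb R^d)$. ∎

**Proof of Proposition 4.** (a) Let $G=|\cdot|$. Reversing all arcs and replacing $f$ by $-f$ shows that $\phi_G(1,\cdot)$ is even. It is convex, so its minimum is at zero. By (F2), $M_G(X,0,I)$ is the length of a shortest tour of $X$. Thus $\gamma(|\cdot|)=\beta_d$ by [2].

For any gauge $G$ and $|\det R|=1$, a change of variables gives
$$M_{G\circ R}(Z_n,Nj,I)=M_G(RZ_n,NRj,RI).$$
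Proposition 2 then gives $\phi_{G\circ R}(1,j)\le\phi_G(1,Rj)$, so $\gamma(G\circ R)\le\gamma(G)$. Using $R^{-1}$ gives equality. Homogeneity covers general $R$.

(b) Suppose first that $G$ is nondegenerate, and put $K=\{G\le1\}$. Among matrices with columns in $K$, choose $R$ with the largest $|\det R|$. Cramer's rule gives $K\subset R[-1,1]^d$, and $K$ contains the simplex spanned by zero and the columns. Hence $V(G)\asymp|\det R|$. By (a), it suffices to show that $G'=G\circ R$ has $\gamma(G')\asymp1$. The inequality $G'(\xi)\ge|\xi|/\sqrt d$ gives the lower bound.

For the upper bound, $G'(\xi)\le\sum_i\xi_i$ whenever all $\xi_i\ge0$. A coordinatewise increasing path in $I$ therefore costs at most $d$. By Dilworth's theorem and Proposition 3, it suffices to show that antichains in $Z_n$ have at most $C_dN$ points for all large $n$, almost surely. This order of magnitude is known [17], and we include a short argument.

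Divide $I$ into $k^d$ equal cells, with $k=\lceil n^{1/d}\rceil$. The cells met by an antichain generate a down-set of $\{1,\dots,k\}^d$. Each of these cells is the last cell of the down-set on its line in direction $(1,\dots,1)$. For a fixed down-set there are at most $dk^{d-1}$ such last cells, so they contain a binomial number of points with mean at most $dN$. Counting two-dimensional slices shows that there are at most $4^{k^{d-1}}$ down-sets. A Chernoff bound, a union bound and Borel–Cantelli prove the claim.

If $G$ is degenerate, then $V(G)=\infty$, and
$$\gamma(G)\le\gamma(G+\varepsilon|\cdot|)\le C_dV(G+\varepsilon|\cdot|)^{-1/d}\to0\qquad(\varepsilon\to0).$$

(c) The lower bound follows from Proposition 3 applied to the interior of $I$, or from (b) if $G$ is degenerate.

For the upper bound, take a network $\Gamma$ within $1$ of optimal for $M_G(Z_n,Nj,I)$. Add a vertex $*$ representing the boundary, and use the costs
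$$c(p,q)=G(q-p),\quad c(p,*)=\min_{z\in\partial I}G(z-p),\quad c(*,q)=\min_{z\in\partial I}G(q-z).\tag{10}$$
Balance the graph by (F2), normalizing $f(*)=0$. With the value zero on $\partial I$, the function $f$ is $G$-Lipschitz on the union of the vertices and $\partial I$, so it extends to $I$. Since $\int_Ij\cdot\nabla f=0$, the balanced graph costs
$$G(\Gamma)-\Delta_\Gamma f\le M_G(Z_n,Nj,I)+1.$$
Add one round trip to $*$, and cut an Euler circuit at $*$. The resulting paths are admissible for $S_G$. Thus $\limsup_nS_G(Z_n)/N\le\phi_G(1,j)$ for every $j$. ∎

**Proof of Theorem 1.** *Upper bound.* Fix $w\in L^1(\Omega;\mathbb R^d)$. Consider the $k$ dyadic cubes of side $r$ contained in $\Omega$, and let $\Omega_r$ be their union. For each cube, put $F_Q=\sup_{x\in Q}F_x$, which is a gauge. Choose a network $\Gamma_Q$ within $1$ of optimal for $M_{F_Q}(X_n,Nw,Q)$.

Join these networks by a cycle that also visits $X_n\setminus\Omega_r$, and balance the result with the costs $J$. By (F2), the balancing cost is $-\sum_Q\Delta_{\Gamma_Q}u$ for some $u\in\mathcal U$. Within $Q$ we have $J(p,q)\le F_Q(q-p)$, so $u$ is $F_Q$-Lipschitz there. An Euler circuit gives
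$$\begin{aligned}E_n&\le\sum_Q\big(F_Q(\Gamma_Q)-\Delta_{\Gamma_Q}u\big)+C(k+|X_n\setminus\Omega_r|)^\kappa\\&\le\sum_QM_{F_Q}(X_n,Nw,Q)-N\int_{\Omega_r}w\cdot\nabla u+k+C(k+|X_n\setminus\Omega_r|)^\kappa .\end{aligned}$$

Maximize the right side over $u$, divide by $N$, and apply Proposition 2(b). Then let $r\to0$. For almost every $x$, the gauges $F_Q$ with $Q\ni x$ converge to $F_x$. Also, $\phi_{F_Q}(\rho,w)\le C(\rho^\kappa+|w|)$. Proposition 1(c) and the reverse Fatou lemma give, almost surely,
$$\limsup_n\frac{E_n}N\le\max_{u\in\mathcal U}\Psi(w,u),\qquad\Psi(w,u)=\int_\Omega\big(\phi_{F_x}(\rho,w)-w\cdot\nabla u\big)dx .$$
Using a countable minimizing sequence, we may take the infimum over $w$.

The function $\Psi$ is convex and continuous in $w$. It is affine and continuous in $u$ on the compact convex set $\mathcal U$. Sion's minimax theorem [18] therefore gives $\inf_w\max_u\Psi=\max_u\inf_w\Psi$. By Proposition 1(b) and (3),
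$$\inf_w\Psi(w,u)=\int_\Omega\inf_j\phi_{F_x-\nabla u}(\rho,j)\,dx=\int_\Omega\rho^\kappa\gamma(F_x-\nabla u)\,dx .$$
To justify the first equality, choose $w(x)$ as the best of the first $l$ rational vectors and let $l\to\infty$. This proves the upper bound and shows that the maximum in (4) is attained.

*Lower bound.* Tours of cost $O(N)$ need not have length $O(N)$, so we localize with the help of a potential. Fix $u\in\mathcal U$ and $0<\varepsilon<1$. Put
$$G_x=F_x-\nabla u(x),\qquad\psi(x)=\rho(x)^\kappa\gamma(G_x).$$
For a path $\pi$ from $p$ to $q$, define the reduced cost $F^u(\pi)=F(\pi)-u(q)+u(p)$. It is nonnegative and additive, and it equals $F$ on closed paths.

At almost every $x$ with $\psi(x)>0$, the cost $F$ is continuous, $u$ is differentiable, and $x$ is a Lebesgue point of $\psi$ and $\rho^\kappa$. At such a point, $G_x$ is nondegenerate by Proposition 4(b). Let $K$ be the closed ball of radius $r$ about $x$, and let $D$ be the concentric open ball of radius $(1-\varepsilon)r$. For all small $r$, we have $K\subset\Omega$ and:

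1. every path $\pi$ in $K$ of length $\varepsilon r$ satisfies $F^u(\pi)\ge(1-\varepsilon)G_x(\pi)$;
2. $\gamma(G_x)\int_D\rho^\kappa\ge(1-\varepsilon)^{d+1}\int_K\psi$.

The first property holds because $|F^u(\pi)-G_x(\pi)|=o(r)$ uniformly over these paths, while $G_x(\pi)\ge c\,\varepsilon r$. The second is the Lebesgue point property. By Vitali's covering theorem, finitely many disjoint such balls satisfy $\sum_K\int_K\psi\ge\int_\Omega\psi-\varepsilon$. They do not depend on the sample.

Take a tour of cost at most $E_n+1$, which is $O(N)$ by (F1). For each ball, cut the tour into pieces of length $\varepsilon r$ and one shorter piece. Let $\Pi_n$ consist of the pieces that meet $D$. They lie in $K$ and visit $X_n\cap D$.

By property 1, each full piece has reduced cost bounded below independently of $n$, so there are $O(N)$ pieces. Their total reduced cost is at least $(1-\varepsilon)G_x(\Pi_n)-O(1)$. Pieces kept for different balls are disjoint, and the rest of the tour has nonnegative reduced cost. Proposition 3 and property 2 give, almost surely,
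$$\liminf_n\frac{E_n}N\ge(1-\varepsilon)^{d+2}\Big(\int_\Omega\psi-\varepsilon\Big).$$
Take $u$ to be a maximizer in (4), and let $\varepsilon\to0$ along a sequence. ∎

**Proof of Corollary 2.** Suppose that $\mathcal E>0$, and use the notation of the preceding proof with $u$ optimal. Let $x$ be a point at which property 1 holds, with $r<1$. A closed path from $x$ of length at least one begins with a piece of length $\varepsilon r$. The reduced cost of that piece is bounded below by a positive constant, so $x\notin\mathcal A$. Such points have positive $\rho$-measure.

For the converse we construct a strict potential, in the manner of [12]. Let $x\notin\mathcal A$. Since $J(p,q)\le C|p-q|$, there are $\delta>0$ and a closed ball $K$ about $x$ such that every path from $K$ to $K$ of length at least one costs at least $\delta$. In particular, $\Omega\setminus\mathcal A$ is open.

A path $\pi$ that has length $\ell_K(\pi)$ inside $K$ contains $\lfloor\ell_K(\pi)\rfloor$ nonoverlapping subpaths of this kind. Hence $F(\pi)-\delta\ell_K(\pi)\ge-\delta$, and
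$$u(q)=\inf\{F(\pi)-\delta\ell_K(\pi):\pi\text{ ends at }q\}$$
is finite. By concatenation, $u$ is a potential and $F_y-\nabla u(y)\ge\delta|\cdot|$ for almost every $y\in K$. Thus $\mathcal E\ge\delta\beta_d\int_K\rho^\kappa$. Countably many such balls cover $\Omega\setminus\mathcal A$. If $\mathcal E=0$, this set therefore has $\rho$-measure zero. ∎

**Proof of Theorem 2.** For $\theta<1$, the set $\{|\xi|-\theta\xi_1\le1\}$ is an ellipsoid. One semiaxis equals $(1-\theta^2)^{-1}$ and the others equal $(1-\theta^2)^{-1/2}$. Proposition 4(b) gives the last assertion. The bound $g(\theta)\ge(1-\theta)\beta_d$ follows from monotonicity.

For the strict saving, let $\tau$ be an oriented shortest Euclidean tour of $Z_n$.

*Step 1: reversing arcs.* Fix a coordinate $i$, and let $G_i(\xi)=|\xi|-\theta\xi_i$. Consider a minimum-cost circulation on $Z_n\cup\{*\}$ with two kinds of arcs. Ordinary arcs have unlimited capacity and the costs (10) for $G_i$. In addition, each arc $(p,q)$ of $\tau$ supplies a special arc from $q$ to $p$, of capacity one and cost $\theta(q_i-p_i)$.

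By duality, the optimal value is
$$\sum_{(p,q)\in\tau}\min\{0,\ \theta(q_i-p_i)+f(q)-f(p)\}$$
for some $f$ with $f(*)=0$ and $f(q)-f(p)\le c(p,q)$ on all ordinary arcs. As in Proposition 4(c), $f$ extends to a $G_i$-Lipschitz function on $I$ that vanishes on $\partial I$. Then $f_i=f+\theta x_i$ is $1$-Lipschitz and equals $\theta x_i$ on $\partial I$. The increments of $f_i$ sum to zero around $\tau$, so the optimal value equals
$$-\tfrac12\sum_{(p,q)\in\tau}|f_i(q)-f_i(p)|.$$

Take an integer optimal circulation. Reverse each arc of $\tau$ whose special arc is used, and add two copies of each ordinary arc per unit of flow. A reversal has the same effect on cost and imbalance as two copies of the special arc. The new graph is therefore balanced, and it costs $|\tau|$ plus twice the optimal value. It still connects $Z_n$.

Add a round trip to $*$, at cost at most one, and cut an Euler circuit at $*$. This gives
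$$S_{G_i}(Z_n)\le|\tau|-\sum_{(p,q)\in\tau}|f_i(q)-f_i(p)|+1 .$$
Put $\Phi=(f_1,\dots,f_d)$ and $\ell_n=\sum_{(p,q)\in\tau}|\Phi(q)-\Phi(p)|$. By Proposition 4(a), $\gamma(G_i)=g(\theta)$ for every $i$. Summing over $i$ and using Proposition 4(c), we get, almost surely,
$$\limsup_n\ell_n/N\le d\,(\beta_d-g(\theta)).\tag{11}$$

*Step 2: the image of the tour is long.* The map $\Phi$ equals $\theta x$ on $\partial I$. The no-retraction theorem implies $\Phi(I)\supset\theta I$, so $|\Phi(I)|\ge\theta^d$.

Let $H_n$ be the set of points of $I$ farther than $sn^{-1/d}$ from $Z_n$. For large $n$ we have $\mathbb E|H_n|\le e^{-c_ds^d}$. Choose $s=C_d(\log(2/\theta))^{1/d}$ so that this is at most $\theta^d/4$. By Fatou's lemma, with positive probability $|H_n|\le\theta^d/2$ for infinitely many $n$.

Hadamard's inequality gives $|\det D\Phi|\le1$, so $|\Phi(H_n)|\le|H_n|$. The set $\Phi(I\setminus H_n)$ lies within distance $\delta=\sqrt d\,sn^{-1/d}$ of a polygon of length $\ell_n$. Its volume is thus at most $C_d(\ell_n\delta^{d-1}+\delta^d)$. Along the indices just found,
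$$\theta^d/2\le C_d\big(s^{d-1}\ell_n/N+s^d/n\big).$$
Together with (11), this gives $\beta_d-g(\theta)\ge c_d\,\theta^d/s^{d-1}$, as claimed. ∎

**Proof of Theorem 3.** Formula (6) and $g\le\beta_d$ give $\mathcal E\le\mathcal E_{\rm loc}$. If $b=\nabla\varphi$, then $u=-\varphi$ is a potential and attains equality.

Conversely, suppose that equality holds and that $\rho>0$ almost everywhere. Let $u$ be a maximizer. Theorem 2 gives $g(\theta)<\beta_d$ for $\theta>0$, so $b+\nabla u=0$ almost everywhere on $\{A\ne0\}$. The same holds almost everywhere on $\{A=0\}$, since there the linear function $F_x-\nabla u$ is nonnegative. As $b$ is continuous, $u$ is $C^1$ and $b=-\nabla u$ everywhere.

For the last assertion, apply the equality case to the cost $|A(x)\xi|$. In that cost, every tour costs at least $(\mathcal E_{\rm loc}-o(1))N$. Subtracting $F(\tau_n)=(\mathcal E+o(1))N$ leaves $\oint_{\tau_n}b\cdot dx$. ∎

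**Proof of Theorem 4.** The tasks that fall in a territory of positive probability form an independent sequence with the conditional density. Their number is asymptotic to $n\int_{\Omega_i}\rho$. By Theorem 1, $\mathcal E_{\rm part}$ is therefore the sum of the expressions (4) for the domains $\Omega_i$, with $\rho$ not renormalized.

Potentials on $\Omega$ restrict to potentials on $\Omega_i$, so $\mathcal E\le\mathcal E_{\rm part}$. Theorem 3, applied in each territory, gives $\mathcal E_{\rm part}\le\mathcal E_{\rm loc}$.

Fix $0<\delta<1$. In a sufficiently fine partition, $v$ oscillates by at most $\delta^2$ on each territory. If $a\ge\delta$ throughout $\Omega_i$, choose $z\in\Omega_i$ and put $u(x)=-2v(z)\cdot x$. This is a potential on $\Omega_i$, and the argument of $g$ in (6) is $|v-v(z)|/a\le\delta$. On every other territory, $a\le2\delta$. Since $g(\theta)\ge(1-\theta)\beta_d$,
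$$\mathcal E_{\rm part}\ge(1-\delta)\mathcal E_{\rm loc}-4\delta\beta_d\int_\Omega\rho^\kappa .$$
This proves the convergence. The remaining assertions follow from Theorem 3. ∎

**Proof of Theorem 5.** For a potential $u$, put $s=a^2-|v+\nabla u/2|^2$, which is nonnegative almost everywhere. The assumption on $v$ gives
$$\int_\Omega s=h|\Omega|-\tfrac14\int_\Omega|\nabla u|^2\le h|\Omega| .$$
If $h=0$, then $s=0$ almost everywhere. The gauges $F_x-\nabla u$ are then degenerate, so $\mathcal E=0$.

Let $h>0$ and $\sigma=(d+1)/(2d)$. By Theorem 2, the integrand in (6) is comparable to $\rho^\kappa a^{-1/d}s^\sigma$. Hölder's inequality and $a\ge|v|$ give
$$\mathcal E\le C_d\,(h|\Omega|)^\sigma\Big(\int_\Omega\rho^2|v|^{-2/(d-1)}\Big)^{1-\sigma}.$$
For $u=0$ we have $s=h$, so $\mathcal E\ge c_d\,h^\sigma\int_\Omega\rho^\kappa a^{-1/d}$. This integral is bounded away from zero for $h\le1$, because $v$ is bounded. ∎
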